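# A Tight Fourth-Root Law for the Equilibrium Gap in Security-aware Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attacker-detector game of Pirani, Nekouei, Sandberg and Johansson, $f$ sensors are placed against $f$ attacks in a leader-follower network, and the payoff is the $L_2$ gain between them. The game may have no pure Nash equilibrium. This paper determines how far from one it can be. Over connected unweighted undirected graphs whose leader has degree $k\le f$, the worst-case ratio of the min-max value to the max-min (Stackelberg) value lies between $\frac1{10}(kf)^{1/4}$ and $22(kf)^{1/4}$. For $k>f$ it is infinite. The lower bound holds on trees, where the detector gains this factor just by randomizing its sensors. The upper bound comes from a polynomial-time algorithm that also handles weighted undirected graphs. On unweighted trees directed away from the leader, the squares of the two values differ by at most one. Finally, making the links of such a tree bidirectional at least squares the game value, and this bound is sharp.

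## I. INTRODUCTION

### A. Motivation

A designer who installs monitoring sensors usually acts before the attacker does. If the resulting zero-sum game has a pure Nash equilibrium (NE), nothing is lost by acting first, and the sensor locations may be made public. Otherwise the designer could benefit from concealing them, or from intelligence about the attack. The most that can be gained is the ratio of the min-max value to the max-min value, which we call the *equilibrium gap*.

Pirani, Nekouei, Sandberg and Johansson [1] introduced such a game for leader-follower consensus. For one attack on an undirected tree, they proved that a NE exists exactly when the leader has a single neighbor. For $f>1$ attacks they showed that a NE can fail to exist, and adopted the Stackelberg solution. We ask how much of the equilibrium theorem survives in approximate form, or equivalently, by how much the Stackelberg placement can be outperformed.

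### B. Related Work

The closest work is [1], whose results we cite in the numbering of the arXiv version. It also shows that an undirected tree is at least as secure as its directed version, and it proposes general topologies and heterogeneous weights for further study. Weighted platoons were treated in [2], and strategic sensor placement on graphs was developed further in [3]; see the survey [4]. A Stackelberg model based on the impact of stealthy attacks is studied in [5]. For inspection games with a covering payoff, [6] constructs approximate mixed equilibria. We are not aware of earlier bounds on the worst-case gap of the $L_2$-gain game as a function of $f$.

Our upper bound uses three known ideas. Its relaxation is a graph version of the composite membrane problem, in which optimal densities are described by level sets of an eigenfunction [7], [8]. One rounding step is pipage rounding [9]. The relaxation is solved by a pivoting method of the type introduced in [10].

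### C. Contributions

Let $\underline J$ and $\overline J$ be the max-min and min-max values, and let $k$ be the degree of the leader.

- For all $f\ge k$ we construct an unweighted undirected tree on which randomized sensors achieve at least $\frac1{10}(kf)^{1/4}\underline J$ (Theorem 1). So even for $k=1$, the equilibrium theorem of [1] has no constant-factor extension to multiple attacks.
- We prove the matching bound $\overline J\le 22(kf)^{1/4}\underline J$ on every connected unweighted undirected graph with $f\ge k$ (Theorem 3). It follows from the inequality
$$\overline J\le 9\sqrt f\,(1+\underline J)^{3/4},$$
which holds for any leader degree and any edge weights of size at least one (Theorem 2). Strategies meeting these bounds are found in polynomial time.
- On unweighted trees directed away from the leader, we prove $\overline J_d^{\,2}\le \underline J_d^{\,2}+1$ (Theorem 4). We also strengthen the comparison $\underline J_u\ge \underline J_d$ of [1] between undirected and directed trees to the sharp bound $\underline J_u\ge \underline J_d^{\,2}$ (Theorem 5).

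**Remark 1.** None of these bounds depends on the number of nodes or on the degrees of the followers. Up to a constant, trees are the worst undirected graphs for the gap.

### D. Notations and Definitions

A network consists of a leader $\ell$ and a set $F$ of $n$ followers. Undirected networks are connected, and every edge has weight $w_{ij}\ge1$. Any positive weights can be brought to this form by a common rescaling. We set $w_{ij}=0$ on non-edges, and $k=\sum_i w_{i\ell}$. *Unweighted* means that every edge has weight one.

Vectors $g\in\mathbb R^F$ are extended by $g_\ell=0$. The grounded Laplacian $L$ satisfies
$$(Lg)_i=\sum_j w_{ij}(g_i-g_j),\qquad g^TLg=\sum_{\{i,j\}}w_{ij}(g_i-g_j)^2,$$
and $G=L^{-1}$. We write $M[D,A]$ for the submatrix with rows $D$ and columns $A$, $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1_S$ for an indicator vector, and $x_+=\max(x,0)$. In a tree, $j\preceq i$ means that the follower $j$ lies on the path from $\ell$ to $i$, with $j=i$ allowed.

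### E. Organization of the Paper

Section II defines the game. Section III proves the lower bound, and Section IV proves the matching upper bound. Section V treats directed trees, Section VI considers platoons, and Section VII concludes.

## II. PROBLEM DEFINITION

Fix $1\le f\le n$. Attack signals $\zeta$ enter at a set $A\subseteq F$, and sensors read the states on a set $D\subseteq F$. The resulting deviation of the followers obeys
$$\dot x=-Lx+B\zeta,\qquad y=Cx,$$
where $B$ and $C$ select $A$ and $D$. The impulse response is nonnegative, so the $L_2$ gain is attained at zero frequency, as in [1, Theorem 1].

> **Attacker-Detector Game [1].** The detector chooses $D$ and the attacker chooses $A$, with $|D|=|A|=f$. The detector maximizes, and the attacker minimizes, $J(D,A)=\|G[D,A]\|$.

We compare three values:
$$\underline J=\max_D\min_A J,\qquad J^{\rm r}=\max_p\min_A \mathbb E_{D\sim p}J,\qquad \overline J=\min_A\max_D J .$$
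They correspond to public sensor locations, to locations drawn secretly from a public distribution $p$, and to locations chosen after seeing the attack. Clearly $\underline J\le J^{\rm r}\le\overline J$.

**Definition 1.** A pair $(D,A)$ is an *$\alpha$-equilibrium* if $\max_{D'}J(D',A)\le\alpha\min_{A'}J(D,A')$.

Such a pair exists if and only if $\overline J\le\alpha\underline J$. The case $\alpha=1$ is a pure NE.

We often use that the norm of a nonnegative matrix is nondecreasing in its entries. The next lemma collects standard facts on electrical networks [11, Chapter 2].

**Lemma 1.** In an undirected network the following hold.

1. $G$ is symmetric and nonnegative. The vector $Ge_j$ changes by at most one across each edge.
2. If $Lg\ge0$ on a nonempty set $S\subseteq F$, then $\min_S g$ is at least the minimum of $g$ over the neighbors of $S$ outside $S$, possibly including $\ell$.
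3. For $S\subseteq F$ and $j\in F$, there is a vector $H_j\ge0$, supported on $S$ and with sum at most one, such that $G_{ij}=(GH_j)_i$ for all $i\in S$.

For item 1, $Ge_j$ is the potential of a unit current from $j$ to $\ell$, and no edge carries more than one unit. Item 2 is the minimum principle. In item 3, $H_j$ is the hitting distribution on $S$ of the random walk started at $j$ and killed at $\ell$.

For unweighted trees, [1, Lemma 2] gives
$$G_{ij}=|\{a: a\preceq i,\ a\preceq j\}|. \tag{1}$$

**Lemma 2.** Let the network be undirected and unweighted, with $f\ge k$. If $D$ contains the set $\mathcal N_\ell$ of neighbors of the leader, then $J(D,A)\ge1$ for every $A$.

*Proof.* We have $L\mathbf 1_F=\mathbf 1_{\mathcal N_\ell}$, so $G\mathbf 1_{\mathcal N_\ell}=\mathbf 1_F$. Thus $G[A,D]$ maps a vector of norm $\sqrt k$ to one of norm $\sqrt f$. ∎

## III. EQUILIBRIUM GAP OF THE ATTACKER-DETECTOR GAME: UNDIRECTED TREES

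### A. The Construction

Let $f\ge k$ and $q=f/k$, and choose an integer $b$ with $1\le b\le\sqrt q$. The unweighted tree $T_{k,b}$ has $k$ *hubs* adjacent to the leader. Each hub carries $b$ *legs*, each of which is a path on $2f$ further nodes. A hub with its legs is a *branch*. Put $h=q/b$, and note that $h^2\ge q\ge1$.

Public sensors must be spread over the legs, because the attacker avoids the well-monitored ones. Secret sensors can all be placed on one leg.

**Lemma 3.** On $T_{k,b}$ we have $\underline J\le4h^2$ and $J^{\rm r}\ge\sqrt{f/3}\;h^{3/2}$.

*Proof.* Fix $D$, with $d_i$ sensors in branch $i$ and $d_e$ sensors on leg $e$. Let $Q=\lceil2q\rceil$ and $R=\lceil2h\rceil$, so that $R\le2f$ and $bR\ge Q$.

On each leg $e$, mark the $(R-d_e)_+$ nodes closest to the hub. Branch $i$ then has at least $bR-d_i\ge Q-d_i$ marked nodes. Keep exactly $(Q-d_i)_+$ of them. At least $kQ-f\ge f$ nodes are kept in total. Let $A$ consist of any $f$ of these.

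By (1), $G[D,A]$ is block diagonal over the branches. The block of branch $i$ is an all-ones matrix plus a matrix that is block diagonal over the legs. The all-ones matrix has norm at most
$$\sqrt{d_i(Q-d_i)_+}\le Q/2\le\tfrac32h^2 .$$
The block of leg $e$ has $d_e$ rows, and the column of the $r$-th node of the leg has entries at most $r$. This block is empty unless $d_e<R$. In that case its squared norm is at most
$$d_e\sum_{r=1}^{R-d_e}r^2\le\frac{d_e\,(R+\frac12-d_e)^3}{3}\le\frac{9}{256}\left(R+\tfrac12\right)^4 .$$
Since $R+\frac12\le\frac72h$, its norm is below $\frac52h^2$. Adding the two bounds gives $J(D,A)\le4h^2$.

For the second claim, choose one of the $kb$ legs uniformly at random and put the sensors on its last $f$ nodes. Fix $A$. Let $a$ be the number of attacked nodes on the chosen leg and its hub, so $\mathbb E a\ge f/(kb)=h$. The $r$-th of these nodes, counted from the leader, has depth at least $r$, and every sensor has depth greater than $f$. By (1), all $f$ entries in the column of that node are at least $r$. Hence
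$$J(D,A)\ge\Big(f\sum_{r\le a}r^2\Big)^{1/2}\ge\sqrt{f/3}\;a^{3/2}.$$
Jensen's inequality completes the proof. ∎

### B. The Lower Bound

**Theorem 1.** Let $k$ and $f$ be positive integers.

(i) If $f\ge k$, there is an unweighted undirected tree with leader degree $k$ on which
$$\overline J\ge J^{\rm r}\ge\tfrac1{10}(kf)^{1/4}\underline J>0 .$$

(ii) If $f<k$, there is such a tree with $\underline J=0<J^{\rm r}$.

*Proof.* For (i), take $T_{k,b}$ with $b=\lceil\sqrt q/2\rceil$. Then $b\le\sqrt q$ and $h\le2\sqrt q$. Lemma 2 gives $\underline J>0$, and Lemma 3 gives
$$\frac{J^{\rm r}}{\underline J}\ge\frac{\sqrt f}{4\sqrt{3h}}\ge\frac{(kf)^{1/4}}{4\sqrt6}\ge\frac{(kf)^{1/4}}{10}.$$

For (ii), attach $k$ paths of $f$ nodes to the leader. Every $D$ misses one path, and attacking that path gives payoff zero. A uniformly random $D$ meets any given $A$ with positive probability, so $J^{\rm r}>0$. ∎

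## IV. EQUILIBRIUM GAP OF THE ATTACKER-DETECTOR GAME: GENERAL UNDIRECTED GRAPHS

We now show that no undirected graph has a gap of larger order. We compute one fractional set of nodes and round it in two ways, once for each player.

### A. A Common Relaxation

For $\lambda\ge0$ define
$$N(\lambda)=\min_{\phi\in[0,1]^F}\left\{\lambda\,\phi^TL\phi+n-\|\phi\|^2\right\}. \tag{2}$$
This function is concave and nondecreasing, with $N(0)=0$. Taking $\phi=\mathbf 1_F$ gives $N(\lambda)\le k\lambda$, so $N$ is $k$-Lipschitz. By Lemma 1(1), $\|G\|\le\operatorname{tr}G\le n^2$, so $N(n^2)=n$. We can therefore fix $\lambda>0$ with
$$f-1<N(\lambda)<f. \tag{3}$$

Let $\phi$ minimize (2), and put $U=\{i\in F:\phi_i<1\}$ and $W=F\setminus U$. Define a density $\mu$ by $\mu_i=1$ on $U$ and
$$\mu_j=\lambda(L\phi)_j=\sum_{i\in U\cup\{\ell\}}\lambda w_{ij}(1-\phi_i),\qquad j\in W. \tag{4}$$
The next lemma holds for every $\lambda>0$ and is proved in Appendix A.

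**Lemma 4.**

1. $0\le\mu\le1$, $\ \lambda L\phi=\operatorname{diag}(\mu)\phi$, and $\sum_i\mu_i=N(\lambda)$.
2. $\sum_i\mu_ig_i^2\le\lambda\, g^TLg$ for all $g$.
3. $U\cup\{\ell\}$ induces a connected subgraph.

Put $m=f-|U|$. By (3) and Lemma 4(1),
$$m-1<\sum_{j\in W}\mu_j<m, \tag{5}$$
and in particular $m\ge1$. Each player will choose all of $U$ and $m$ nodes of $W$.

### B. The Detector's Strategy

**Lemma 5.** There is a set $\hat D$ of $f$ nodes with $J(\hat D,A)\ge(\lambda-1)/\sqrt2$ for every $A$.

*Proof.* We may assume $\lambda>1$. Let $\phi_U$ equal $\phi$ on $U$ and zero elsewhere, and put $\sigma=\|\phi_U\|^2$. Take the vectors $H_j$ of Lemma 1(3) for $S=U$. For $z\in[0,1]^W$ define
$$c(z)=\phi_U+\sum_{j\in W}(\mu_j-z_j)H_j,$$
$$\Phi(z)=\|c(z)\|^2+\sum_{j\in W}z_j(1-z_j)\|H_j\|^2 .$$
The function $\Phi$ is affine in each coordinate. Its second derivative in the direction $e_j-e_{j'}$ is $-4H_j^TH_{j'}\le0$.

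Start from $z=\mu|_W$, where $\Phi\le\sigma+m$. While two coordinates are fractional, shift mass between them until one becomes integral. By concavity, one of the two directions does not increase $\Phi$. If a single fractional coordinate remains, round it in a direction that does not increase $\Phi$. By (5), the final $z\in\{0,1\}^W$ has at most $m$ ones.

Let $\hat D$ be any set of $f$ nodes containing $U$ and the support of $z$. The vector $x=c(z)+z$ is supported on $\hat D$, and
$$\|x\|^2=\Phi(z)+\sum_jz_j\le2(\sigma+m). \tag{6}$$

Let $\psi=Gx$. For $i\in U$, Lemmas 1(3) and 4(1) give
$$\psi_i=(G\phi_U)_i+\sum_{j\in W}\mu_jG_{ij}=\lambda\phi_i .$$
The identity $\psi_i=\lambda\phi_i$ also holds at $i=\ell$. Each term of (4) is at most one and edge weights are at least one. Hence every $i\in U\cup\{\ell\}$ adjacent to $W$ has $\psi_i\ge\lambda-1$. On $W$ we have $L\psi=z\ge0$, so Lemma 1(2) gives $\psi\ge\lambda-1$ on $W$. Thus $\psi\ge(\lambda-1)\phi$ everywhere.

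The squares of the $f$ smallest entries of $\phi$ sum to $\sigma+m$. So for every $A$,
$$\|G[A,\hat D]\,x|_{\hat D}\|^2=\sum_{j\in A}\psi_j^2\ge(\lambda-1)^2(\sigma+m).$$
The claim follows from (6) and the symmetry of $G$. ∎

### C. The Attacker's Strategy

**Lemma 6.** There is a set $\hat A$ of $f$ nodes such that $\hat A\cup\{\ell\}$ induces a connected subgraph and $\|G[\hat A,\hat A]\|\le4\lambda+8$.

*Proof.* For $i\in U\cup\{\ell\}$ and $j\in W$, put $y_{ij}=\lambda w_{ij}(1-\phi_i)$ and $\beta_i=\sum_jy_{ij}$. Regard $y$ as a flow from $U\cup\{\ell\}$ to $W$ along edges of the graph. It respects capacity $\lceil\beta_i\rceil$ at each $i$ and capacity one at each $j$. By (4) and (5), its value exceeds $m-1$.

Hence there is an integral flow of value $m$. It selects $m$ distinct nodes $j\in W$ and assigns each to a neighbor $\pi(j)\in U\cup\{\ell\}$, with at most $1+\beta_i$ nodes assigned to $i$. Let $\hat A$ consist of $U$ and these nodes. Connectivity follows from Lemma 4(3).

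Let $g^TLg=1$. The edges $\{j,\pi(j)\}$ are distinct, so $\sum_j(g_j-g_{\pi(j)})^2\le1$. Since $y_{ij}\le1\le w_{ij}$ on edges, we also have $\sum y_{ij}(g_i-g_j)^2\le1$. Two uses of the triangle inequality give
$$\begin{aligned}\Big(\sum_{a\in\hat A}g_a^2\Big)^{1/2}&\le\Big(2\sum_{i\in U}g_i^2+\sum_{i,j}y_{ij}g_i^2\Big)^{1/2}+1\\&\le\Big(2\sum_{i\in U}g_i^2+\sum_{i,j}y_{ij}g_j^2\Big)^{1/2}+2\ \le\ \sqrt{2\lambda}+2 .\end{aligned}$$
The last step uses (4) and Lemma 4(2). The maximum of $\sum_{a\in\hat A}g_a^2$ over such $g$ is $\|G[\hat A,\hat A]\|$, and $(\sqrt{2\lambda}+2)^2\le4\lambda+8$. ∎

The next lemma is the source of the exponent.

**Lemma 7.** Suppose that $A\cup\{\ell\}$ induces a connected subgraph, and let $K=\|G[A,A]\|$. Then $J(D,A)\le3^{1/4}\sqrt f\,K^{3/4}$ for every $D$.

*Proof.* Fix $j\in A$, and put $g=Ge_j$, $\eta=G_{jj}$ and $\rho=\sum_{a\in A}g_a^2$. Since $g^TLg=\eta$, we have $\rho\le K\eta$.

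Follow a simple path from $j$ to $\ell$ inside $A\cup\{\ell\}$. By Lemma 1(1), the value of $g$ after $r$ steps is at least $\eta-r$. In particular, the leader is not reached while $r<\eta$. Therefore
$$\rho\ge\sum_{0\le r<\eta}(\eta-r)^2\ge\eta^3/3 .$$
The two bounds give $\eta\le\sqrt{3K}$, and so $\rho\le\sqrt3K^{3/2}$.

Thus every row of $G[A,A]$ has norm at most $3^{1/4}K^{3/4}$. By Lemma 1(3), every row of $G[D,A]$ is a nonnegative combination of these rows with coefficient sum at most one. Bounding the spectral norm by the Frobenius norm finishes the proof. ∎

### D. The Upper Bound

> **Algorithm 1: Approximate equilibrium on undirected graphs.**
>
> *Inputs:* the network and $f$.
>
> 1. Find $\lambda$ satisfying (3) and a minimizer $\phi$ of (2), as in Appendix B.
> 2. Form $\hat D$ by the rounding in Lemma 5.
> 3. Form $\hat A$ by the integral flow in Lemma 6.
>
> *Output:* $(\hat D,\hat A)$.

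**Theorem 2.** Consider a connected undirected network with edge weights at least one. Let $\hat J=\min_AJ(\hat D,A)$ be the payoff guaranteed by the sensors of Algorithm 1.

(i) We have $\max_DJ(D,\hat A)\le9\sqrt f\,(1+\hat J)^{3/4}$. Consequently,
$$\overline J\le9\sqrt f\,(1+\underline J)^{3/4}. \tag{7}$$

(ii) If $f\ge2$, the Stackelberg value of the game with $\lfloor f/2\rfloor$ sensors and attacks is at most $34(1+\hat J)$.

(iii) For rational weights, Algorithm 1 runs in deterministic polynomial time.

*Proof.* Let $K=\|G[\hat A,\hat A]\|$. Lemma 5 gives $\lambda\le1+\sqrt2\hat J$, so Lemma 6 gives $K\le12(1+\hat J)$. Part (i) follows from Lemma 7, since $3^{1/4}12^{3/4}<9$.

For (ii), let $f'=\lfloor f/2\rfloor$ and take $S\subseteq\hat A$ with $|S|=2f'$. The vector of row sums of $G[S,S]$ has squared norm at most $K^2|S|$. So the set $S'\subseteq S$ of rows with sum at most $2K$ has size at least $3f'/2$. We have $G\mathbf 1_{S'}\le2K$ on $S'$, and hence on all of $F$ by Lemma 1(3).

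Now let $|D|=f'$. The entries of $G[D,S']$ sum to at most $2Kf'$, so at most $f'/2$ of its columns have sum above $4K$. Attack $f'$ of the other columns. The resulting matrix has row sums at most $2K$ and column sums at most $4K$. Its norm is therefore at most $\sqrt8K\le34(1+\hat J)$.

Part (iii) is proved in Appendix B. ∎

**Theorem 3.** On every connected unweighted undirected network with $f\ge k$, a $22(kf)^{1/4}$-equilibrium exists and can be found in polynomial time. In particular,
$$\overline J\le22(kf)^{1/4}\underline J .$$
The same holds for rational edge weights of size at least one, provided $f\ge4k$.

*Proof.* By (3) and $N(\lambda)\le k\lambda$, we have $f/k<\lambda+1$. Let $t=\max\{1,(\lambda-1)/\sqrt2\}$. If $t>1$, use the sensors $\hat D$. Otherwise use those of Lemma 2. The second case does not occur when $f\ge4k$, since then $\lambda>3$. In both cases the sensors guarantee $t$.

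Since $\lambda\le1+\sqrt2t$, we have $f/k\le2(1+t)$. Lemmas 6 and 7 now give
$$\max_DJ(D,\hat A)\le9\sqrt f\,(1+t)^{3/4}\le9\sqrt f\cdot2t\cdot(2k/f)^{1/4}\le22(kf)^{1/4}\,t .\qquad∎$$

**Remark 2.** Inequality (7) is tight, up to its constant, at every scale of $1+\underline J$. On every tree $T_{k,b}$, Lemma 3 gives $1+\underline J\le5h^2$, and so
$$J^{\rm r}\ge\tfrac16\sqrt f\,(1+\underline J)^{3/4}.$$
Lemma 3 and (7) also show that $1+\underline J=\Theta(h^2)$. Taking $b=1$ and $k=1,\dots,f$ covers all scales from $1$ to $f^2$. No larger scale occurs. Indeed, if $A\cup\{\ell\}$ is connected, then every entry of $G[D,A]$ is at most $f$ by Lemma 1(1), so $\overline J\le f^2$.

## V. EQUILIBRIUM GAP OF THE ATTACKER-DETECTOR GAME: DIRECTED TREES

In this section the network is an unweighted tree directed away from the leader. By [1, Lemma 3], its inverse grounded Laplacian is the matrix $P$ with $P_{ij}=1$ if $j\preceq i$ and $P_{ij}=0$ otherwise. Subscripts $d$ and $u$ refer to this tree and to its undirected version. Thus $J_d(D,A)=\|P[D,A]\|$, and $G=PP^T$ by (1).

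Let $T_v=\{i:v\preceq i\}$. Call a set *closed* if it contains $T_v$ whenever it contains $v$.

### A. The Gap Is Additive

**Theorem 4.** On every such tree and for every $f$, we have $\overline J_d^{\,2}\le\underline J_d^{\,2}+1$.

*Proof.* Let $s_v=\|P[T_v,T_v]\|$, and note that $s_i\le s_v$ for $i\in T_v$. Order the nodes by increasing $s_v$, placing deeper nodes first in a tie. The set $S$ of the first $f$ nodes is closed. Put $t=\max_{v\in S}s_v$.

The set $S$ is a disjoint union of subtrees $T_v$, and the columns indexed by $T_v$ vanish outside the rows $T_v$. Hence $\|P[F,S]\|=\|P[S,S]\|=t$, and so $\overline J_d\le t$.

Place the sensors on $S$. Moving an attack to an unattacked child decreases its column entrywise, so some best response $A$ is closed. If $A=S$, the payoff is $t$. Otherwise let $v$ be a deepest node of $A\setminus S$. Then $T_v\subseteq A$, $T_v\setminus\{v\}\subseteq S$ and $s_v\ge t$. So $P[S,A]$ contains all of $P[T_v,T_v]$ except row $v$, which has norm one. Therefore $J_d(S,A)^2\ge s_v^2-1\ge t^2-1$. ∎

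Equality holds for $f=1$ on every tree other than a directed path, where $\underline J_d=0$ and $\overline J_d=1$. A nonzero payoff is at least one, so the gap is at most $\sqrt2$ whenever $\underline J_d>0$. The growing gap in Theorem 1(i) is thus caused by the two-way links.

### B. Two-Way Links Square the Value

**Theorem 5.** For every attack set $A$ there is an attack set $A'$ of the same size such that
$$J_d(D,A')^2\le J_u(D,A)\quad\text{for all }D. \tag{8}$$
Consequently $\underline J_u\ge\underline J_d^{\,2}$, $\ J^{\rm r}_u\ge(J_d^{\rm r})^2$ and $\overline J_u\ge\overline J_d^{\,2}$. All three are equalities when $f=n$.

*Proof.* Put a token on each node of $A$. As long as some token has an unoccupied child, move it to that child. The process ends at a closed set $A'$. Let $\tau(a)\in A$ be the starting node of the token that ends at $a$, so $\tau(a)\preceq a$.

A move creates no new ancestor relation between tokens. Indeed, any other token above the new position was above the old one, and any token below the new position was below the old one. Hence, for $a,j\in A'$,
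$$a\preceq j\ \Longrightarrow\ \tau(a)\preceq\tau(j). \tag{9}$$

Fix $D$ and put $D'=D\cap A'$. Since $A'$ is closed, the rows of $P[D,A']$ outside $D'$ vanish. So $J_d(D,A')^2=\|Z\|$, where $Z=P[D',A']\,P[D',A']^T$.

The entry $Z_{ij}$ counts the nodes $a\in A'$ with $a\preceq i$ and $a\preceq j$. Each such node satisfies $\tau(a)\preceq i$ and, by (9), $\tau(a)\preceq\tau(j)$. Since $\tau$ is injective, (1) gives $Z_{ij}\le G_{i,\tau(j)}$. Thus $Z$ is dominated entrywise by a submatrix of $G[D,A]$ with permuted columns. This proves (8).

The three inequalities follow by optimizing, with Jensen's inequality in the randomized case. For $f=n$, each reduces to $\|PP^T\|=\|P\|^2$. ∎

Since $\underline J_d$ is either zero or at least one, Theorem 5 implies the comparison in [1, Theorem 6]. By (8), the squared guarantee is obtained without relocating any sensor.

## VI. APPLICATION TO SECURE PLATOONING

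For slowly varying attacks, the platoon payoff of [1] is $J/k_p$, where $k_p$ is the position gain. We take $k_p=1$. Platoons show that the exponent in Theorem 5 stays optimal when the network is much larger than $f$.

**Proposition 1.** On an unweighted path with the leader at one end and $n\ge2f$,
$$\underline J_u=f\sqrt{\frac{(f+1)(2f+1)}6},\qquad \underline J_d=\frac1{2\sin\frac{\pi}{4f+2}} .$$
Hence $\underline J_u/\underline J_d^{\,2}\to\pi^2/(4\sqrt3)\approx1.42$ as $f\to\infty$.

*Proof.* We evaluate the equilibria identified in [1, Propositions 1 and 2]. Number the followers from the leader.

The entry $G_{ij}=\min(i,j)$ is nondecreasing in both indices. So the last $f$ rows and the first $f$ columns are dominant choices, and each selected row equals $(1,\dots,f)$.

The entry $P_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$. So both players choose the last $f$ nodes, which gives the $f\times f$ triangular matrix of ones. Its squared norm is the reciprocal of $4\sin^2\frac{\pi}{4f+2}$, the least grounded Laplacian eigenvalue of a path with $f$ followers. ∎

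## VII. CONCLUSION

On unweighted undirected networks with leader degree $k\le f$, the Stackelberg sensor placement can be outperformed by a factor of order $(kf)^{1/4}$, and by no more. Randomization on a tree already attains this order, and full knowledge of the attack on an arbitrary graph cannot exceed it. On unweighted directed trees the gap is only additive, while two-way links at least square the value. We have not determined the best constant in the fourth-root law, and directed graphs other than trees are not covered.

## APPENDIX

### A. Proof of Lemma 4

The gradient of the objective in (2) is $2(\lambda L\phi-\phi)$. Its $i$-th entry is zero if $0<\phi_i<1$. If $\phi_i=0$, this entry is nonnegative by optimality, and it equals $-2\lambda\sum_jw_{ij}\phi_j$. So it is zero, and $\phi$ vanishes at all neighbors of $i$. If $\phi_i=1$, the entry is nonpositive, which gives $\mu_i\le1$. Also $\mu_i\ge0$ by (4). Hence $\lambda L\phi=\operatorname{diag}(\mu)\phi$. Substituting this in (2) gives $N(\lambda)=|U|+\sum_{j\in W}\mu_j$, which proves item 1.

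For item 2, it suffices to consider $g$ supported on one component $\mathcal C$ of the graph induced on $F$. By the preceding paragraph, $\phi$ is either identically zero or strictly positive on $\mathcal C$.

In the first case, optimality under the perturbation $\varepsilon|g|$ gives $\|g\|^2\le\lambda|g|^TL|g|\le\lambda g^TLg$.

In the second case, the restriction to $\mathcal C$ of
$$\operatorname{diag}(\phi)\,\big(\lambda L-\operatorname{diag}(\mu)\big)\operatorname{diag}(\phi) \tag{10}$$
is symmetric, with zero row sums and nonpositive off-diagonal entries. It is the Laplacian of a connected weighted graph, and so it is positive semidefinite.

For item 3, suppose that a component of the subgraph induced on $U$ is not adjacent to $\ell$. All its outside neighbors then have $\phi=1$. Since $L\phi\ge0$, Lemma 1(2) gives $\phi\ge1$ on this component, a contradiction. ∎

### B. Proof of Theorem 2(iii)

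We first solve (2) for a given rational $\lambda>0$. The problem separates over the components $\mathcal C$ above. Let $M$ be the restriction of $\lambda L-I$ to one of them. If $M$ is positive semidefinite, then $\phi=0$ is optimal there.

Otherwise the minimum of $\phi^TM\phi$ over the cube is negative, because $|g|^TM|g|\le g^TMg$. A minimizer $\phi^*$ is then strictly positive, and its maximum is one by scaling. So $U^*=\{i\in\mathcal C:\phi^*_i<1\}$ is a proper subset of $\mathcal C$. A proper principal submatrix of the connected Laplacian (10) is positive definite, so $M[U^*,U^*]$ is positive definite. Its off-diagonal entries are nonpositive, so all its principal submatrices have nonnegative inverses.

Start with $S=\emptyset$. Define $\phi$ by $\phi=1$ outside $S$ and $M\phi=0$ on $S$. If some $j\notin S$ has $(M\phi)_j>0$, add it to $S$ and repeat.

We claim that $S\subseteq U^*$ throughout. Assume this holds at the current step, and put $u=\phi-\phi^*$. Then $u\ge0$ outside $S$ and $Mu=0$ on $S$, so $u\ge0$ everywhere. For $j\notin U^*$ we have $u_j=0$, and hence $(M\phi)_j\le(M\phi^*)_j\le0$. Such a node is never added, which proves the claim.

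At termination, $Mu\le0$ on $U^*$ and $u=0$ outside $U^*$. So $u\le0$, and $\phi=\phi^*$. Thus (2) is solved exactly by semidefiniteness tests and at most $n$ rational linear systems.

Since $N$ is nondecreasing and $k$-Lipschitz, the solutions of (3) form a subinterval of $[0,n^2]$ of length at least $1/k$. Bisection finds one in $O(1+\log(kn))$ steps.

The vectors $H_j$ are obtained from rational linear systems. The rounding in Lemma 5 takes at most $n$ steps and preserves a common denominator of the entries of $z$. Lemma 6 requires one integral flow computation. All these steps take polynomial time. ∎
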